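# Finite-time Koopman Identifier: An Elementary Convergence Proof and the Correct Settling Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, a short proof is given that the batch-online Koopman identifier of Mazouchi, Nageshrao and Modares reaches the true parameters in finite time whenever the stored data satisfy a rank condition. The proof rests on one observation: the Euclidean norm of the parameter error decreases at a rate lying between two positive constants. It needs no nonsmooth Lyapunov theory, covers every real exponent in the update law, and also gives existence and uniqueness of the Filippov solution. The original theorem further asserts an exact settling time. That formula is proved for a constant data matrix, which is the case covered by the original argument. For the time-dependent matrix in the original statement the formula is false, as two explicit examples show. The missing term is identified, and a correction of the update law is shown to restore the formula.

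## 1. Introduction

A Koopman model describes a nonlinear system by a linear differential equation for a vector of observables, so that identifying the system becomes a linear regression problem. Concurrent learning (Chowdhary and Johnson, 2010) solves such problems online by using stored samples together with the current one. A rank condition on the stored samples then replaces persistence of excitation. Nonsmooth variants converge in finite time (Vahidi-Moghaddam et al., 2020; Ochoa et al., 2021).

Mazouchi, Nageshrao and Modares (2023), abbreviated MNM below, apply this idea to continuous-time Koopman models. Their main result, Theorem 1, states that every maximal Filippov solution of their update law reaches the true parameters in finite time, and that this time is exactly $\|\mathbf H(0)\|/\alpha$. Here $\alpha$ is a gain, $z$ is the parameter error, $\mathbf A$ is the data matrix, and $\mathbf H=\mathbf Az$ is a measurable residual.

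The update law is a Newton-like flow of Romero and Benosman (2019, 2020), who built on the normalized gradient flows of Cortés (2006). The shortest earlier proof we know is theirs (2019, Appendices A–C), and MNM follow it. It takes $V=\|\mathbf H\|^2$ and applies a finite-time Lyapunov theorem for differential inclusions. This route relies on upper semicontinuity of the Filippov map, the calculus of Paden and Sastry (1987), the nonsmooth chain rule of Bacciotti and Ceragioli (1999), and a comparison lemma for $\dot V\le-cV^{1/2}$. It also treats the system as autonomous. However, $\mathbf A$ contains the current sample and so depends on time. The derivative of $V$ computed by MNM omits the term in $\dot{\mathbf A}$, and $V$ can in fact increase.

The present proof follows $\|z\|$ instead. For a general cost, the distance to the minimizer need not decrease along these flows, as Romero and Benosman (2019) note. Here the cost is quadratic, so the velocity is a negative multiple of $\mathbf A^{r+1}z$, where $r$ is the exponent in the law. Two eigenvalue bounds then control $\frac{d}{dt}\|z\|$, however $\mathbf A$ varies. The only result quoted without proof is the classical existence and uniqueness theorem for ordinary differential equations.

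The convergence assertion of MNM is thus proved at full strength. Their settling-time assertion cannot be proved as printed, because it is false. We replace it by an exact identity that reduces to their formula when $\mathbf A$ is constant.

Several ingredients are borrowed. The parameter error is the usual Lyapunov variable of concurrent learning. Lemma 1 is an elementary form of the constant-rate reaching argument of sliding mode control (see Paden and Sastry, 1987). The cancellation that gives the settling time is due to Romero and Benosman.

Section 2 proves the reaching lemma, and Section 3 recalls the identifier. Section 4 contains the theorems, Section 5 the counterexamples, and Section 6 the conclusion.

**Notation.** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\otimes$ is the Kronecker product, and $\operatorname{vec}$ stacks columns. Symmetric matrices are compared in the positive semidefinite order, and real powers of positive definite matrices are defined spectrally. The library of observables is fixed, so the subscript $\theta$ of MNM is dropped. References to MNM are to the arXiv version.

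## 2. Preliminaries

Let $U=\mathbb R^N\setminus\{0\}$ and $f:[0,\infty)\times U\to\mathbb R^N$, and consider

$$
\dot z=f(t,z),\qquad z(0)=z_0. \tag{1}
$$

**Definition 1** (Filippov, 1988). A *Filippov solution* of (1) is a locally absolutely continuous function $z:[0,\tau)\to\mathbb R^N$ with $z(0)=z_0$ and $\dot z(t)\in\mathbf K[f](t,z(t))$ for almost every $t$, where

$$
\mathbf K[f](t,z)=\bigcap_{\delta>0}\ \bigcap_{E\text{ null}}\overline{\operatorname{co}}\,\{f(t,w):\ w\in U\setminus E,\ \|w-z\|<\delta\}.
$$

It is *maximal* if it has no proper extension. It has *settling time* $t^\star$ if it is defined on $[0,\infty)$ and vanishes exactly on $[t^\star,\infty)$.

If $f(t,\cdot)$ is continuous and odd on $U$, then

$$
\mathbf K[f](t,z)=\{f(t,z)\}\quad\text{for }z\ne0,\qquad 0\in\mathbf K[f](t,0). \tag{2}
$$

The first statement is immediate from continuity. For the second, each ball about the origin contains a pair $\pm w\ne0$ outside any given null set, and the values $f(t,\pm w)$ average to zero.

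We use the following classical theorem (Hartman, 1964, Chapter II). If $f$ and $\partial f/\partial z$ are continuous and $z_0\in U$, then (1) has a $C^1$ solution $y:[0,T)\to U$ of which every $C^1$ solution in $U$ is a restriction. If $T<\infty$, then $y$ does not remain in a compact subset of $U$.

**Lemma 1.** *Let $f$ and $\partial f/\partial z$ be continuous, and let $f$ be bounded and odd in $z$. Suppose that for some constants $0<c\le C$,*

$$
c\le-\frac{z^\top f(t,z)}{\|z\|}\le C\qquad(t\ge0,\ z\ne0).
$$

*Then (1) has exactly one maximal Filippov solution. It has a settling time $t^\star\in[\|z_0\|/C,\ \|z_0\|/c]$ and is a $C^1$ solution on $[0,t^\star)$.*

**Proof.** On an interval where a Filippov solution does not vanish, (2) gives $\dot z=f(t,z)$ almost everywhere. The right side is continuous, so $z$ is a $C^1$ solution there, and

$$
-C\le\frac{d}{dt}\|z\|\le-c. \tag{3}
$$

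In particular, no solution leaves the origin. Indeed, if $z(t)\ne0$ and $s$ were the last zero before $t$, then $\|z\|$ would decrease on $[s,t]$ from the value $0$.

For $z_0\ne0$, let $y:[0,t^\star)\to U$ be the solution given by the classical theorem. By (3), $t^\star\le\|z_0\|/c$, and $\|y\|$ decreases to a limit. The limit is zero, since otherwise $y$ would stay in a compact shell in $U$. The other half of (3) now gives $t^\star\ge\|z_0\|/C$.

Extend $y$ by zero to $[0,\infty)$. For $z_0=0$, take $y\equiv0$ and $t^\star=0$. The function $y$ is Lipschitz because $f$ is bounded, and it is a Filippov solution by (2). Any Filippov solution agrees with $y$ up to its first zero, by classical uniqueness, and both vanish from then on. Hence it is a restriction of $y$. $\square$

## 3. Problem Formulation

Consider a system $\dot x=F(x)+G(x)u$ with smooth $F$ and $G$ and a measured state. As in Theorem 1 of MNM, suppose that a vector of observables $\xi\in\mathbb R^n$ has no approximation error:

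$$
\dot\xi=\Sigma^{*\top}\mathcal Z,\qquad \mathcal Z=[\xi^\top,\ \Psi(u)^\top]^\top\in\mathbb R^q. \tag{4}
$$

The map $\Psi$ is known, and $\Sigma^{*\top}=[A^*,B^*]$ is unknown. As is implicit in MNM, the trajectory exists for all forward time and $\mathcal Z$ is locally integrable.

Learning starts at time $0$. Fix $a>0$, and start the filters

$$
\dot h=-ah+\mathcal Z,\qquad \dot l=-al+\xi,\qquad h(t_0)=0,\quad l(t_0)=0
$$

at a time $t_0\le0$. MNM take $t_0=0$. Allowing $t_0<0$ also covers data recorded before learning begins. Put

$$
n_s=1+\|h\|^2+\|l\|^2,\qquad \bar h=\frac{h}{n_s},\qquad \eta=\frac{\xi-al-e^{-a(t-t_0)}\xi(t_0)}{n_s}.
$$

By (4), the function $w=\xi-al-\Sigma^{*\top}h$ satisfies $\dot w=-aw$. Hence the measured signal $\eta$ equals $\Sigma^{*\top}\bar h$.

For an estimate $\hat\Sigma(t)$, let $z=\operatorname{vec}(\hat\Sigma^\top-\Sigma^{*\top})\in\mathbb R^{nq}$, which is the vector $\tilde\Sigma^{vec}_\theta$ of MNM. With $\mathcal H=\bar h\otimes I_n$, the identification error on the sample taken at time $s$ is

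$$
\bar e(t,s)=\hat\Sigma(t)^\top\bar h(s)-\eta(s)=\mathcal H(s)^\top z(t).
$$

The history stack consists of the samples at fixed times $t_1,\dots,t_p$.

**Condition 1** (Condition 3 of MNM). For some $d>0$, the matrix $S=\sum_{j=1}^p\bar h(t_j)\bar h(t_j)^\top$ satisfies $S\ge dI$.

The data matrix and the residual are

$$
\mathbf A(t)=\big(S+\bar h(t)\bar h(t)^\top\big)\otimes I_n,\qquad
\mathbf H(t)=\mathcal H(t)\bar e(t,t)+\sum_{j=1}^p\mathcal H(t_j)\bar e(t,t_j).
$$

The matrix $\mathbf A$ is symmetric and locally absolutely continuous. Since $\|\bar h\|\le\|h\|/(1+\|h\|^2)\le\frac12$, the definitions and Condition 1 give

$$
\mathbf H=\mathbf Az,\qquad dI\le\mathbf A(t)\le DI,\qquad D:=\lambda_{\max}(S)+\tfrac14. \tag{5}
$$

These are the only properties of the data used in the proofs of Section 4.

For $\alpha>0$ and $r\in\mathbb R$, the update law of MNM is

$$
\frac{d}{dt}\operatorname{vec}\hat\Sigma^\top=\dot z\in\mathbf K[\mathcal I](t,z),\qquad
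\mathcal I=-\alpha\,\|\mathbf H\|\,\frac{\mathbf A^r\mathbf H}{\mathbf H^\top\mathbf A^{r+1}\mathbf H}. \tag{6}
$$

Their statement splits the scalar denominator over two fractions. The form (6) is the one they write out in their analysis of the approximation error.

**Problem 1.** Under Condition 1, show that every maximal Filippov solution of (6) has a finite settling time, and decide whether that time equals $\|\mathbf H(0)\|/\alpha$.

## 4. Main result

### 4.1 Finite-time Convergence of the Batch-online Identifier

**Theorem 1.** *Let Condition 1 hold, and let $\alpha>0$ and $r\in\mathbb R$. For every initial estimate, (6) has exactly one maximal Filippov solution, and the following statements hold.*

*1) The solution has a finite settling time $t^\star$, so that $\hat\Sigma(t)=\Sigma^*$ and all identification errors $\bar e(t,\cdot)$ vanish for $t\ge t^\star$. Moreover,*

$$
\frac{d^2}{\alpha D}\,\|z(0)\|\le t^\star\le\frac{D^2}{\alpha d}\,\|z(0)\|. \tag{7}
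$$

*2) The settling time satisfies*

$$
t^\star=\frac{\|\mathbf H(0)\|}{\alpha}+\frac1\alpha\int_0^{t^\star}\frac{\mathbf H^\top\dot{\mathbf A}z}{\|\mathbf H\|}\,dt. \tag{8}
$$

*In particular, $t^\star=\|\mathbf H(0)\|/\alpha$ if $\mathbf A$ is constant.*

**Proof.** Substitute $\mathbf H=\mathbf A(t)z$ in (6). For $z\ne0$, the field $\mathcal I$ and its $z$-derivative are continuous, and $\mathcal I$ is odd in $z$. It is bounded by (5), since $\|\mathcal I\|\le\alpha\|\mathbf A^r\|\,\|\mathbf A^{-r-1}\|$. Furthermore,

$$
-\frac{z^\top\mathcal I}{\|z\|}=\alpha\cdot\frac{\|\mathbf Az\|}{\|z\|}\cdot\frac{z^\top\mathbf A^{r+1}z}{z^\top\mathbf A^{r+3}z}. \tag{9}
$$

The first ratio on the right lies in $[d,D]$. The second lies in $[D^{-2},d^{-2}]$, because diagonalizing $\mathbf A$ gives $d^2\mathbf A^{r+1}\le\mathbf A^{r+3}\le D^2\mathbf A^{r+1}$. Lemma 1, with $c=\alpha d/D^2$ and $C=\alpha D/d^2$, yields existence, uniqueness and statement 1.

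By (6), $\mathbf H^\top\mathbf A\mathcal I=-\alpha\|\mathbf H\|$. Therefore, almost everywhere on $[0,t^\star)$,

$$
\frac{d}{dt}\|\mathbf H\|=\frac{\mathbf H^\top(\mathbf A\dot z+\dot{\mathbf A}z)}{\|\mathbf H\|}=-\alpha+\frac{\mathbf H^\top\dot{\mathbf A}z}{\|\mathbf H\|}.
$$

The function $\|\mathbf H\|$ is absolutely continuous on $[0,t^\star]$ and vanishes at $t^\star$. Integration gives (8). $\square$

**Remark 1.** Since $d\|z(0)\|\le\|\mathbf H(0)\|\le D\|z(0)\|$, the bounds (7) imply

$$
\Big(\frac dD\Big)^2\frac{\|\mathbf H(0)\|}{\alpha}\le t^\star\le\Big(\frac Dd\Big)^2\frac{\|\mathbf H(0)\|}{\alpha}.
$$

Both bounds can be computed at time $0$. The gain in the unmodified law can therefore still be chosen to meet any prescribed deadline.

**Remark 2.** If the current sample is left out of $\mathbf A$ and $\mathbf H$, or is held fixed, then (5) remains true and $\mathbf A$ is constant. The same proof then gives $t^\star=\|\mathbf H(0)\|/\alpha$. This is the autonomous case to which the argument of MNM applies.

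### 4.2 Batch-online Identifier with an Exact Settling Time

The integral in (8) can also be removed while keeping the current sample. To do so, replace $\mathcal I$ by

$$
\mathcal J=\mathcal I-\mathbf A^{-1}\dot{\mathbf A}\mathbf A^{-1}\mathbf H. \tag{10}
$$

The added term is the familiar prediction term of time-varying optimization (Fazlyab et al., 2018). Finite-time flows for time-varying costs are studied by Romero and Benosman (2021). Computing (10) requires no state derivative, because the filter equations supply $\dot h$ and $\dot l$, and hence $\dot{\mathbf A}$.

**Theorem 2.** *Under the hypotheses of Theorem 1, the law $\dot z\in\mathbf K[\mathcal J](t,z)$ has exactly one maximal Filippov solution from each initial estimate. Its settling time is exactly $\|\mathbf H(0)\|/\alpha$.*

**Proof.** A locally absolutely continuous function has derivative zero almost everywhere on its zero set. So, for a field satisfying (2), such a function is a Filippov solution if and only if it satisfies the differential equation at almost every time at which it is nonzero.

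The substitution $\mathbf H=\mathbf Az$ is a bijection of locally absolutely continuous functions and preserves zero sets. It turns $\dot z=\mathcal J$ into

$$
\dot{\mathbf H}=g(t,\mathbf H):=-\alpha\|\mathbf H\|\,\frac{\mathbf A^{r+1}\mathbf H}{\mathbf H^\top\mathbf A^{r+1}\mathbf H}.
$$

For almost every $t$, both fields are odd and continuous away from the origin, so their Filippov solutions correspond. The field $g$ is bounded by (5), has the regularity required in Lemma 1, and satisfies $\mathbf H^\top g=-\alpha\|\mathbf H\|$. Apply Lemma 1 with $c=C=\alpha$. $\square$

## 5. Examples

The two examples in this section show that the original law (6) need not settle at time $\|\mathbf H(0)\|/\alpha$. Both use the scalar system $\dot x=u$ with $\xi=x$, $\Psi(u)=u$ and $a=1$, so that (4) holds with $\Sigma^{*\top}=[0,1]$.

Write $s=t-t_0$, and take $x(t_0)=0$ and $u=\sin s+\cos s$. Differentiation confirms that

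$$
x=1-\cos s+\sin s,\qquad l=1-\cos s,\qquad h=[1-\cos s,\ \sin s]^\top.
$$

Store the samples at $s=\pi/2$ and $s=3\pi/2$. There $n_s=4$ and $\bar h=\frac14[1,\pm1]^\top$. Thus $S=\frac18I$, and Condition 1 holds.

Let $v$ be a unit vector, and suppose that either $r=-1$ or $v$ is an eigenvector of $\mathbf A(t)$ for all $t\ge0$. In both cases (6) gives $\mathcal I(t,\rho v)=-\alpha v/\|\mathbf A(t)v\|$ for $\rho>0$. By uniqueness, the solution from $z(0)=\rho_0v$, with $\rho_0>0$, is

$$
z(t)=\rho(t)v,\qquad \rho(t)=\rho_0-\alpha\int_0^t\frac{d\tau}{\|\mathbf A(\tau)v\|}\qquad(0\le t\le t^\star). \tag{11}
$$

**Example 1 (every nonzero initial error).** Take $r=-1$, and take $t_0=0$ as in MNM. Choosing $t_0=-2\pi$ gives the same signals for $t\ge0$ and puts both stored samples in the past.

Since $h(0)=0$, we have $\|\mathbf H(0)\|=\rho_0/8$. For any unit vector $v$,

$$
\|\mathbf A(t)v\|\ge v^\top\mathbf A(t)v=\tfrac18+\big(\bar h(t)^\top v\big)^2.
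$$

The right side exceeds $\frac18$ except at isolated times, because $v_1(1-\cos t)+v_2\sin t$ is a nonzero trigonometric polynomial. Hence (11) gives $\rho_0<8\alpha t^\star$, that is,

$$
t^\star>\frac{\|\mathbf H(0)\|}{\alpha}\qquad\text{for every }z(0)\ne0\text{ and every }\alpha>0.
$$

The function $V=\|\mathbf H\|^2$ can also increase. Let $v=[1,1]^\top/\sqrt2$ and $\rho_0>8\pi\alpha$. Then $\mathbf A(\pi/2)v=v/4$ and $\rho(\pi/2)\ge\rho_0-4\pi\alpha>\rho_0/2$. Thus $\|\mathbf H(\pi/2)\|>\rho_0/8=\|\mathbf H(0)\|$. The omitted term therefore affects the original proof of convergence as well as the settling time.

**Example 2 (every exponent).** Let $r$ be arbitrary and $t_0=-3\pi/2$, so that learning starts as soon as the stack has full rank. Switch off the input for $t>0$. Since $x(0)=0$, for $t\ge0$ we have

$$
x=0,\qquad l=e^{-t},\qquad h=e^{-t}[1,-1]^\top.
$$

The vector $v=[1,-1]^\top/\sqrt2$ is an eigenvector of $\mathbf A(t)$, with eigenvalue

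$$
\lambda(t)=\frac18+\frac{2}{(e^t+3e^{-t})^2},\qquad \lambda(0)=\frac14.
$$

The asserted settling time is $T=\|\mathbf H(0)\|/\alpha=\rho_0/(4\alpha)$. By (11), the true one is determined by

$$
\int_0^{t^\star}\frac{dt}{4\lambda(t)}=T.
$$

For $0<t<\ln3$ we have $e^t+3e^{-t}<4$, so the integrand is less than $1$. Hence $t^\star>T$ whenever $0<T\le\ln3$. On the other hand, the integrand is bounded and tends to $2$, so $t^\star/T\to\frac12$ as $T\to\infty$. For every $r$, the value $\|\mathbf H(0)\|/\alpha$ is therefore in general neither an upper nor a lower bound on the settling time.

## 6. Conclusion

Finite-time convergence of the batch-online Koopman identifier follows from the identity (9) and the classical theory of differential equations. The argument holds for every exponent and every initial estimate, and it allows the data matrix to depend on time. The settling time $\|\mathbf H(0)\|/\alpha$ is exact for a constant data matrix and for the corrected law (10). For the original law with a changing current sample, it must be replaced by the identity (8) or the bounds (7).
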